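# The exact cost of a breakpoint in severely ill-posed instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric instrumental regression with a scalar regressor and an unknown operator whose singular values decay geometrically along orthogonal polynomials. The regression function has at most $m$ jumps or kinks at unknown, possibly colliding, locations. Each piece satisfies a strong source condition of order $\beta$. Linear regularization methods then have logarithmic worst-case rates. We show that the minimax rate is nevertheless polynomial. For a bounded regressor, $\beta\ge1$ and a sufficiently accurate instrument basis, the minimax mean square error is $n^{-\beta/\{(\beta+1)4^m\}+o(1)}$. Every breakpoint thus divides the exponent by exactly four. The estimator uses neither $m$ nor the operator. For $\beta<1$ we determine the exponent within a factor of two, and for jointly normal variables up to a factor polynomial in $m$.

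*Keywords:* Instrumental variable, Severely ill-posed problem, Source condition, Change point, Minimax rate

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Consider the model

$$Y=\varphi(Z)+\varepsilon,\qquad \mathbb E(\varepsilon|W)=0,$$

in which the regressor $Z$ is endogenous and $W$ is an instrument. The function $\varphi$ solves

$$\mathbb E(Y|W)=T\varphi,\qquad Tg:=\mathbb E(g(Z)|W), \tag{1.1}$$

and the operator $T$ has to be estimated. Rates of convergence for this problem are given by Hall & Horowitz (2005), Darolles et al. (2011), Chen & Reiß (2011), Chen & Christensen (2018) and Meunier et al. (2024), among others.

Johannes, Van Bellegem & Vanhems (2010) solve (1.1) by Landweber–Fridman iteration. They obtain a polynomial rate under the strong source condition $\varphi\in\mathcal R((T^\star T)^{\beta/2})$. They also observe that this condition forces $\varphi$ to be analytic when the singular values decay exponentially, as for normal variables. They therefore turn to a weak source condition, which gives a logarithmic rate. Their own simulated function, two line segments joined at an elbow, is not analytic. Yet it fails to be so at a single point, and the same is true of many functions generated by thresholds or tax brackets. We ask how much such a point really costs.

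We impose the strong source condition on each of $m+1$ pieces, with no restriction on the lengths of the pieces or the sizes of the jumps. Suppose that $Z$ is bounded, that the problem is geometrically ill-posed in the Legendre basis, that $\beta\ge1$, and that a small instrument basis approximates $T$ well. Our main result is that the minimax exponent is then

$$\frac{\beta}{\beta+1}\cdot\frac1{4^m}. \tag{1.2}$$

The first factor is the familiar exponent without breakpoints. Formula (1.2) is unchanged if $T$ is known, or if the pieces are required to join with any fixed number of continuous derivatives. If the breakpoints are revealed to the statistician, $4^m$ becomes $2^m$.

The closest earlier results concern known operators. Boysen, Bruns & Munk (2009) estimate a fixed step function at a polynomial rate, even under Gaussian blurring. Frick, Hohage & Munk (2014) extend this to parametric pieces. Goldenshluger, Tsybakov & Zeevi (2006) locate one jump in a mildly ill-posed problem. Batenkov (2009, 2015) reconstructs piecewise D-finite functions from moments, and piecewise smooth functions with separated jumps from Fourier data. Putinar (2020) proves Hölder stability of moment data near principal semi-algebraic sets. In finite mixtures, colliding atoms lead to an exponent inversely proportional to their number (Wu & Yang, 2020). Here the pieces are infinite-dimensional and may collide, and the loss is geometric.

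The proof builds an analytic test function that correlates with a given piecewise analytic function. Matching sign changes is a classical device for moment problems and multiple orthogonal polynomials (Krein & Nudelman, 1977; Nikishin & Sorokin, 1991). Matching all of them at once gives no lower bound here, because a negligible piece may have arbitrarily many. We match one piece at a time, only when it interferes, and show that this at worst squares the correlation. A family of nested intervals shows that every squaring can occur.

Section 2 states the assumptions and Section 3 defines the estimator. Sections 4 and 5 treat bounded and Gaussian regressors. Section 6 shows that linear methods cannot reach a polynomial rate. The analytic lemmas are proved in the Appendix.

## 2 Model and assumptions

We observe $n$ independent copies of $(Y,Z,W)$, with $Z$ real. Let $\mu$ be the uniform law on $[-1,1]$ (the *bounded case*) or the standard normal law (the *Gaussian case*). Let $e_0,e_1,\dots$ be its orthonormal polynomials, those of Legendre or Hermite. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\|\cdot\|_W$ for the norm of $L^2(P_W)$. Put

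$$U_sg:=\sum_{k\ge0}s^k\langle g,e_k\rangle e_k .$$

Fix $\rho\in(0,1)$, $\beta>0$, $L>0$ and $C_0\ge2$, and set $\sigma:=\rho^\beta$.

**Assumption 2.1 (Link condition).** *The law of $Z$ has a density at most $C_0$ with respect to $\mu$, $\mathbb EY^2\le C_0$, and $\|U_\rho g\|\le C_0\|Tg\|_W$ for all $g\in L^2(\mu)$.*

This is the usual condition for severe ill-posedness. It implies identification, and it does not require the $e_k$ to be singular functions of $T$.

Let $\mathcal G_K(L)$ be the set of functions $g$ with the following property. The support of $\mu$ splits into at most $K$ intervals, and on each of them $g$ coincides with a function $g_l$ such that $\|U_\sigma^{-1}g_l\|\le L$.

**Assumption 2.2 (Piecewise strong source condition).** *$\varphi\in\mathcal F_m:=\mathcal G_{m+1}(L)$.*

If $T^\star T=U_\rho^2$, then $U_\sigma=(T^\star T)^{\beta/2}$, so each piece satisfies the strong source condition. Polynomial pieces qualify for every $\beta$ when $L$ is large enough. By Cauchy–Schwarz, all elements of $\bigcup_m\mathcal F_m$ are bounded by the same envelope:

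$$|g|\le LH,\qquad H:=\Big(\sum_k\sigma^{2k}e_k^2\Big)^{1/2}\in L^2(\mu). \tag{2.1}$$

Let $\boldsymbol\psi=(\psi_1,\dots,\psi_{d_W})'$ be known functions of $W$, which may depend on $n$. Let $Q_W$ be the orthogonal projection onto their span.

**Assumption 2.3 (Instrument basis).** *The eigenvalues of $\mathbb E[\boldsymbol\psi(W)\boldsymbol\psi(W)']$ are at least $1/C_0$. The Euclidean norm of $\boldsymbol\psi$ is bounded by a known number $\zeta$. Finally, $\|(I-Q_W)T\|\le\delta_W$.*

The accuracy of the data is measured by

$$\Delta_n:=s_n+\delta_W,\qquad s_n:=\zeta(\log n)^2/\sqrt n .$$

**Example 2.1.** Let $X$ be uniform on the unit sphere of $\mathbb R^3$, and draw $X'$ from the Poisson kernel with pole $\rho X$. Let $Z$ and $W$ be their first coordinates. Both are uniform on $[-1,1]$. Since $e_k(x_1)$ is a spherical harmonic of degree $k$, we have $T=U_\rho$. Take $\boldsymbol\psi=(e_0,\dots,e_{d_W-1})'$ with $d_W=\lceil(\log n)^2\rceil$. Then $\zeta=d_W$, $\delta_W=\rho^{d_W}$ and $\Delta_n=n^{-1/2+o(1)}$. □

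**Example 2.2.** Let $(Z,W)$ be standard bivariate normal with correlation $\rho$, so that $T=U_\rho$. Take the normalized indicators of $d=\lfloor\sqrt n\rfloor$ equiprobable intervals, for which $\zeta=\sqrt d$. Apply (C.1) below with $\rho$ in place of $\sigma$. For $\|g\|\le1$, it shows that $Tg$ is bounded in $L^q(\mu)$ for some $q>2$, and that $|(Tg)'(w)|\le Ce^{w^2/4}$. The projection error is thus $O(d^{-1/4})$ on $|w|\le\sqrt{\log d}$, and Hölder's inequality controls the rest. Hence $\Delta_n=O(n^{-\gamma})$ for some $\gamma=\gamma(\rho)>0$. □

Positive constants $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the statement in question, and never on the positions of the breakpoints.

## 3 Estimation and regularization

### 3.1 Projection step

Split the sample into $b=\lceil(\log n)^2\rceil$ blocks of size $n'=\lfloor n/b\rfloor$. Let $\widehat v_i(h)$ be the average of $\{Y-h(Z)\}\boldsymbol\psi(W)$ over block $i$. We call $h$ *accepted* if $|\widehat v_i(h)|<s_n$ for more than half of the blocks. This is the median-of-means device of Nemirovsky & Yudin (1983), and it requires only two moments of $Y$.

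### 3.2 Regularization step

Let $\mathcal F^\circ_j$ be the countable subset of $\mathcal F_j$ whose members have rational breakpoints, and pieces that are finite rational combinations of the $e_k$. Take the smallest $j$ for which $\mathcal F_j^\circ$ contains an accepted function. Define $\widehat\varphi$ as the first such function in a fixed enumeration, and put $\widehat\varphi=0$ if there is none.

The estimator depends on $\sigma$, $L$ and $\boldsymbol\psi$, but not on $m$ or $T$. We make no claim about its computational cost.

**Proposition 3.1.** *Under Assumptions 2.1–2.3 and for large $n$, with probability at least $1-e^{-c(\log n)^2}$,*

$$\widehat\varphi-\varphi\in\mathcal G_{2m+1}(2L)\qquad\text{and}\qquad\|U_\rho(\widehat\varphi-\varphi)\|\le C\Delta_n .$$

*Proof.* Let $\mathbb P'$ be the empirical measure of one block. Intervals cut out at most $(n'+1)^2$ subsets of the block. Apply symmetrization and the sub-Gaussian maximal inequality to each coordinate of $\boldsymbol\psi$, and sum over the coordinates. This gives

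$$\mathbb E\sup_{I\text{ interval}}\big|(\mathbb P'-P)\,1_I(Z)e_k(Z)\boldsymbol\psi(W)\big|^2\le C\zeta^2\log n/n'$$

uniformly in $k$. Every $h\in\mathcal F_m$ equals $\sum_{l\le m+1}1_{I_l}\sum_k\sigma^ka_{lk}e_k$ with $|a_{lk}|\le L$. Since $\mathbb EY^2\le C_0$, it follows that

$$\mathbb E\sup_{h\in\mathcal F_m}|\widehat v_i(h)-\mathbb E\widehat v_i(h)|\le C\zeta\sqrt{\log n/n'}\le s_n/10$$

for large $n$. Call a block good if this supremum is smaller than $s_n$. By the inequalities of Markov and Hoeffding, more than half of the blocks are good with probability at least $1-e^{-cb}$.

On this event $\varphi$ is accepted, because $\mathbb E\widehat v_i(\varphi)=0$. The inequalities are strict and almost surely no observation falls on a breakpoint, so some member of $\mathcal F_m^\circ$ is accepted too. Hence $\widehat\varphi\in\mathcal F_m$, which gives the first claim.

Some good block accepts $\widehat\varphi$. Therefore $g=\widehat\varphi-\varphi$ satisfies $|\mathbb E[Tg(W)\boldsymbol\psi(W)]|\le2s_n$. Assumption 2.3 and (2.1) yield $\|Tg\|_W\le2\sqrt{C_0}\,s_n+\delta_W\|g\|\le C\Delta_n$. The link condition concludes. □

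## 4 Convergence with a bounded regressor

In this section $\mu$ is uniform on $[-1,1]$. Define

$$\theta_m:=\frac{\beta}{(\beta+1)4^m}\quad\text{if }\beta\ge1,\qquad\theta_m:=\frac{\beta}{2\cdot4^m-1+\beta}\quad\text{if }\beta<1 .$$

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold in the bounded case. For every $m\ge0$, every $\eta\in(0,\theta_m)$ and large $n$,*

$$\mathbb E\|\widehat\varphi-\varphi\|^2\le C\Delta_n^{2(\theta_m-\eta)} .$$

*Proof.* On the event of Proposition 3.1, apply Lemma B.2 with $K=2m+1$. Off this event the loss is bounded, by (2.1). The probability of the complement is negligible, because Assumption 2.3 forces $\Delta_n\ge cn^{-1/2}$. □

For lower bounds we use the reduction of Chen & Reiß (2011). Fix a law of $(Z,W)$ such that $Z$ has a density at most $C_0$ with respect to $\mu$ and

$$\|Tg\|_W\le C_0\|U_\rho g\|\qquad\text{for all }g. \tag{4.1}$$

Let

$$Y=T\varphi(W)+\xi,\qquad \xi\sim N(0,1)\text{ independent of }(Z,W). \tag{4.2}$$

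Then $\mathbb E(Y-\varphi(Z)|W)=0$, and $\mathbb EY^2\le2$ whenever $\|\varphi\|^2\le1/C_0$. All functions used in our lower bounds meet this last restriction. The Kullback–Leibler divergence between the samples generated by $\varphi_0$ and $\varphi_1$ is $n\|T(\varphi_1-\varphi_0)\|_W^2/2$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) therefore gives, for any estimator $\widetilde\varphi$,

$$\|U_\rho(\varphi_1-\varphi_0)\|\le Cn^{-1/2}\ \Longrightarrow\ \max_{i=0,1}\mathbb E_{\varphi_i}\|\widetilde\varphi-\varphi_i\|^2\ge c\|\varphi_1-\varphi_0\|^2 . \tag{4.3}$$

**Theorem 4.2.** *Consider (4.1)–(4.2) in the bounded case, with the law of $(Z,W)$ known. For all $m\ge1$, $\beta>0$, $r\ge0$, $\eta>0$ and large $n$,*

$$\inf_{\widetilde\varphi}\ \sup_{\varphi\in\mathcal F_m\cap C^r}\mathbb E\|\widetilde\varphi-\varphi\|^2\ge c\,n^{-\beta/\{(\beta+1)4^m\}-\eta}.$$

*Proof.* Take the function $g$ of Lemma D.1 with $J=2m$ and $\delta=n^{-1/2}$. On $[-1,1]$ it has the form

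$$g=P_0+\sum_{i=1}^{2m}P_i1_{(t_i,\infty)}.$$

Here the $P_i$ are polynomials with $\|U_\sigma^{-1}P_i\|\le C$, and for $i\ge1$ the polynomial $P_i$ vanishes to order $r+1$ at $t_i$. For a small constant $c_1$, put

$$\varphi_1=c_1\Big(P_0+\sum_{i=1}^mP_i1_{(t_i,\infty)}\Big),\qquad\varphi_0=-c_1\sum_{i=m+1}^{2m}P_i1_{(t_i,\infty)}.$$

Both functions belong to $\mathcal F_m\cap C^r$, and $\varphi_1-\varphi_0=c_1g$. Apply (4.3). □

**Corollary 4.1.** *Let $m\ge1$ and $\beta\ge1$, and take $W\in[-1,1]$ and $\boldsymbol\psi$ as in Example 2.1. Let $R_n$ be the minimax mean square error over all laws satisfying Assumptions 2.1–2.3 in the bounded case, with $\delta_W=C_0\rho_1^{d_W}$ for a fixed $\rho_1\in[\rho,1)$. Then*

$$\lim_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{\beta}{(\beta+1)4^m},$$

*and $\widehat\varphi$ attains this exponent for every $m$.*

*Proof.* Here $\Delta_n=n^{-1/2+o(1)}$, so Theorem 4.1 gives the upper bound on $R_n$. The class contains the laws used in Theorem 4.2 for the design of Example 2.1. □

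**Remark 4.1.**

1. The lower bound holds for known $T$ and for every $r$. So neither knowing the operator nor excluding jumps and low-order kinks improves the exponent.
2. Suppose that the $m$ breakpoints are revealed, and that the risk is maximized over their positions. Restricting the estimator to the revealed partition allows $K=m+1$ in Lemma B.2. Lemma D.1 applies with $J=m$ and $\varphi_0=0$. In the setting of the corollary, the exact exponent is then $\beta/\{(\beta+1)2^m\}$.
3. For $\beta<1$ the exponents in Theorems 4.1 and 4.2 differ by a factor smaller than $2/(1+\beta)$. We have not closed this gap.
4. Theorem 4.1 gives a polynomial rate whenever $\Delta_n$ decays polynomially. A basis poorly adapted to $T$ is therefore enough to avoid logarithmic rates.

## 5 Convergence with a Gaussian regressor

Now $\mu$ is standard normal.

**Theorem 5.1.** *Let $m\ge1$ and $\beta>0$, and consider the Gaussian case.*

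*(i) There is $c_\ast>0$, depending only on $\rho$ and $\beta$, such that under Assumptions 2.1–2.3 and for large $n$,*

$$\mathbb E\|\widehat\varphi-\varphi\|^2\le C\Delta_n^{c_\ast m^{-8}4^{-m}}.$$

*(ii) Under (4.1)–(4.2), for all $r\ge0$, $\eta>0$ and large $n$,*

$$\inf_{\widetilde\varphi}\ \sup_{\varphi\in\mathcal F_m\cap C^r}\mathbb E\|\widetilde\varphi-\varphi\|^2\ge c\,n^{-2\beta/\{(\beta+1)4^m\}-\eta}.$$

*Proof.* For (i), repeat the proof of Theorem 4.1 with Lemma C.1 in place of Lemma B.2. For (ii), take $J=2m-1$ in Lemma D.1. The point $z_0=0$ is now a breakpoint too, so $g$ has $2m$ of them. It splits as in the proof of Theorem 4.2. □

**Remark 5.1.** For the bivariate normal design of Example 2.2, the minimax rate is polynomial for every $m$. Its exponent lies between $c\,m^{-8}4^{-m}$ and $2\cdot4^{-m}$, with $c=c(\rho,\beta)$. The base four is thus sharp here as well, although we do not obtain the exact exponent.

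## 6 Comparison with linear regularization

Call an estimator *linear* if it equals $\sum_iY_ia_i$, where the functions $a_i\in L^2(\mu)$ may depend on all the $(Z_j,W_j)$. Landweber–Fridman, Tikhonov and sieve two-stage least squares estimators are linear when their tuning does not use the $Y_i$. The next proof uses the convex hull argument of Donoho, Liu & MacGibbon (1990).

**Proposition 6.1.** *In both cases, under (4.1)–(4.2), every linear estimator has maximal risk at least $c(\log n)^{-3}$ over $\mathcal F_1$.*

*Proof.* Let $w$ be the density of $\mu$. Let $P_k$ be the Legendre polynomial with $P_k(1)=1$, and put $g=P_k1_{[-1,1]}/w$. Then $g$ is orthogonal to $e_0,\dots,e_{k-1}$, and $c/k\le\|g\|^2\le C$. Its total variation $V$ is at most $Ck$.

For a small $c_1$, the functions $\pm c_1g/V$ are mixtures of the steps $\pm c_11_{(t,\infty)}\in\mathcal F_1$. The risk of a linear estimator is convex in $\varphi$, so its values at $\pm c_1g/V$ do not exceed its maximum over these steps.

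Take $k=\lceil\log n/\{2\log(1/\rho)\}\rceil$. Then $\|U_\rho g\|\le Cn^{-1/2}$, and (4.3) gives the lower bound $c\|g\|^2/V^2\ge ck^{-3}$. □

# APPENDIX

## A Construction of a test function

Consider at most $K$ closed intervals $I_l\subset[-1,1]$, of positive length and with disjoint interiors. Fix $\tau\in(0,1]$ and $M,\Gamma\ge1$. Call a function *regular* if it maps $[-1,1]$ into itself and is holomorphic and bounded by $M$ on the complex $\tau$-neighbourhood of $[-1,1]$.

Let $f=\sum_lf_l1_{I_l}$ with regular $f_l$, and let $\|f\|_2$ be its Lebesgue $L^2$ norm. For $\lambda\in(0,1]$, a regular function $B$ is a *$\lambda$-factor for $l$* if:

- (F1) $B$ has no zero in $[-1,1]\setminus I_l$, and $f_lB$ does not change sign on $I_l$;
- (F2) $|B|\ge\lambda|f_l|$ on $I_l$;
- (F3) $|B(x)|\ge\lambda\max_{I_l}|f_l|$ for every $x\in[-1,1]$ with $\operatorname{dist}(x,I_l)\ge\Gamma|I_l|$.

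A *configuration* consists of:

- a nonempty set $S$ of indices, with a factor $B_j$ for each $j\in S$;
- a set $P$ formed by choosing one endpoint of each closed gap between consecutive intervals $I_j$, $j\in S$ (a gap may be a single point);
- an interval $E$ contained in $I_{j_0}$ for some $j_0\in S$.

Its *value* is

$$D:=|E|\min_E|f_{j_0}V|,\qquad V(x):=\prod_{j\in S}B_j(x)\prod_{t\in P}\frac{x-t}2 .$$

By (F1), $f\prod_{j\in S}B_j$ keeps one sign on each $I_j$, $j\in S$. Retain the linear factor of a gap if the signs on its two sides differ, and let $\omega$ be the product of the other linear factors. For a suitable choice of sign, the *test function* $\Theta:=\pm V/\omega$ satisfies

$$f\Theta\ge0\ \text{ on }\bigcup_{j\in S}I_j,\qquad|V|\le|\Theta|\le1\ \text{ on }[-1,1].$$

**Lemma A.1.** *For every $\nu>0$ there is $c=c(K,M,\Gamma,\nu)>0$ with the following properties.*

*(i) If $f\neq0$, there is $l$ with $\max_{I_l}|f_l|\ge c\|f\|_2$ such that any $\lambda$-factor for $l$ yields a configuration with $S=\{l\}$ and value at least $c\lambda\tau\|f\|_2^{2+\nu}$.*

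*(ii) Consider a configuration of value $D>0$. Either $\int f\Theta\ge D/2$, or there is $l\notin S$ with $\max_{I_l}|f_l|\ge cD$ such that any $\lambda$-factor for $l$ yields a configuration on $S\cup\{l\}$ with value at least $c\lambda\tau^{K+2}D^{2+\nu}$.*

*Proof.* Fix an integer $k\ge\max(2,(K+2)/\nu)$. Let $F$ be $f_l$ or $f_l\Theta$, and write

$$h=|I_l|,\qquad u=\max_{I_l}|F|\in(0,1],\qquad\vartheta=\tau u^{1/k}.$$

Cauchy's estimate gives $|F^{(k)}|\le C\tau^{-k}$ on $[-1,1]$. We use the interpolation inequality

$$\ell\max_{I_l}|F'|\le C_k\big(\max_{I_l}|F|+\ell^k\max_{I_l}|F^{(k)}|\big),\qquad0<\ell\le h$$

(DeVore & Lorentz, 1993, Chapter 2). With $\ell=h\vartheta$ it gives $|F'|\le Cu/(h\vartheta)$ on $I_l$. Hence $|F|\ge u/2$ on a subinterval of length $ch\vartheta$. Its middle third $E^\ast$ satisfies

$$|E^\ast|\ge ch\vartheta,\qquad\operatorname{dist}(E^\ast,\partial I_l)\ge ch\vartheta,\qquad|F|\ge u/2\ \text{ on }E^\ast. \tag{A.1}$$

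*(i)* Choose $l$ with $\int_{I_l}f^2\ge\|f\|_2^2/K$, and take $F=f_l$. Then $hu^2\ge\|f\|_2^2/K$ and $u\ge c\|f\|_2$. With $E=E^\ast$, (F2) shows that the value is at least $c\lambda\vartheta hu^2$.

*(ii)* Put $Q=\int_E|f\Theta|$ and $\omega^\ast=\max_E|\omega|\le1$. Then

$$Q\ge D/\omega^\ast\ge D. \tag{A.2}$$

If $\int_{I_l}|f\Theta|\le Q/(2K)$ for every $l\notin S$, then $\int f\Theta\ge Q/2\ge D/2$. Otherwise choose $l\notin S$ violating this bound, and take $F=f_l\Theta$. Then

$$uh\ge Q/(2K),\qquad\max_{I_l}|f_l|\ge u\ge cD. \tag{A.3}$$

Adding $I_l$ leaves exactly one gap without a point of $P$, and an endpoint $t_l$ of $I_l$ bounds that gap. Add $t_l$ to $P$, so that $V$ becomes $V'=VB_l\,(x-t_l)/2$. It remains to choose the new interval.

*Case 1: $E$ contains an interval of length $|E|/4$ at distance at least $\Gamma h$ from $I_l$.* On this interval $|B_l|\ge\lambda u$ by (F3), and $|x-t_l|\ge h$. Taking it as the new interval gives a value of at least $\lambda uhD/8\ge c\lambda D^2$.

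*Case 2: there is no such interval.* Then $E$ meets the $\Gamma h$-neighbourhood of $I_l$ and is at most twice as long as this neighbourhood. So $|x-y|\le Ch$ for all $x\in I_l$ and $y\in E$. We take $E^\ast$ as the new interval.

No point of $P$ is interior to $I_l$. By (A.1), for $x\in E^\ast$, $y\in E$ and $t\in P$,

$$|y-t|\le|x-t|+Ch\le C|x-t|/\vartheta .$$

Hence $|\omega|\ge c\vartheta^K\omega^\ast$ on $E^\ast$. On the same interval $|B_l|\ge\lambda|f_l|\ge\lambda u/2$, and so

$$|f_lV'|=|f_l\Theta|\,|\omega|\,|B_l|\,\frac{|x-t_l|}2\ge c\lambda\,u^2h\,\vartheta^{K+1}\omega^\ast .$$

By (A.1)–(A.3), the new value is at least

$$c\lambda\vartheta^{K+2}(uh)^2\omega^\ast\ge c\lambda\vartheta^{K+2}Q^2\omega^\ast\ge c\lambda\vartheta^{K+2}D^2 .$$

Since $u\ge cD$ and $D\le2$, both cases give the stated bound. □

When $S$ contains all indices, the first alternative in (ii) holds. The procedure therefore stops after at most $K$ pieces have been added.

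## B Stability in the bounded case

**Lemma B.1.** *For every $\eta>0$, $L'>0$ and $g\in\mathcal G_K(L')$, we have $\|g\|^{2^K+\eta}\le C\|U_\sigma g\|$.*

*Proof.* Take a small $\nu>0$, and $\varrho$ with $\sigma^{-(1-\nu)}<\varrho<\sigma^{-1}$. Let $\Omega$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. On $\Omega$ we have $|e_k|\le\sqrt{2k+1}\,\varrho^k$. So the pieces of $g$ are holomorphic and uniformly bounded there. Dividing $g$ by a constant, we obtain $f$ with $|f_l|\le1$ on $\Omega$.

Let $\chi$ map $\Omega$ conformally onto the strip $|\operatorname{Im}z|<\pi/4$, with $\chi$ real and increasing on $\Omega\cap\mathbb R$. For $f_l\not\equiv0$, define

$$B_l(z)=\prod_a\tanh\{\chi(z)-\chi(a)\},$$

where $a$ runs over the zeros of $f_l$ in $I_l$, with multiplicity. Property (F1) is clear. Each factor maps $\Omega$ conformally onto the unit disc. Repeated use of Schwarz's lemma thus gives $|f_l|\le|B_l|\le1$ on $\Omega$, which is (F2) with $\lambda=1$.

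Let $\Gamma=\max\chi'/\min\chi'$, the extrema being taken over $[-1,1]$. If $\operatorname{dist}(x,I_l)\ge\Gamma|I_l|$, then $|\chi(x)-\chi(a)|\ge|\chi(y)-\chi(a)|$ for all $y,a\in I_l$. Hence $|B_l(x)|\ge\max_{I_l}|B_l|$, and (F3) follows.

Iterating Lemma A.1, with $\tau$ depending only on $\Omega$, produces a function $\Theta$ that is holomorphic and bounded by $C$ on $\Omega$ and satisfies

$$\langle g,\Theta\rangle\ge c\|g\|^{(2+\nu)^K}.$$

By Bernstein's theorem, $\Theta$ is uniformly within $C\varrho^{-k}$ of a polynomial of degree less than $k$ on $[-1,1]$. So $|\langle\Theta,e_k\rangle|\le C\varrho^{-k}$. The inequalities of Cauchy–Schwarz and Hölder now give

$$\langle g,\Theta\rangle\le C\|U_{\sigma^{1-\nu}}g\|\le C\|U_\sigma g\|^{1-\nu}\|g\|^\nu .$$

As $\|g\|$ is bounded, the result follows for $\nu$ small enough. □

**Lemma B.2.** *Let $\kappa_K=2^{1-K}\beta/(\beta+1)$ if $\beta\ge1$, and $\kappa_K=\beta/(2^K-1+\beta)$ if $\beta<1$. For every $\eta\in(0,\kappa_K)$ and $g\in\mathcal G_K(L')$,*

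$$\|g\|\le C\|U_\rho g\|^{\kappa_K-\eta}.$$

*Proof.* Let $\delta=\|U_\rho g\|$, which we may assume positive. If $\beta<1$, combine Lemma B.1 with $\|U_\sigma g\|\le\delta^\beta\|g\|^{1-\beta}$.

If $\beta\ge1$, put $t=\delta^{1/(1+\beta)}$ and $G=\sum_{k:\rho^k\ge t}\langle g,e_k\rangle e_k$. Then

$$\|U_\sigma^{-1}G\|\le t^{-1-\beta}\delta=1,\qquad\|G\|\le\delta^{\beta/(1+\beta)},\qquad\|U_\sigma(g-G)\|\le t^{\beta-1}\delta=\delta^{2\beta/(1+\beta)} .$$

Subtracting $G$ creates no breakpoint, so $g-G\in\mathcal G_K(L'+1)$. Apply Lemma B.1 to $g-G$ and use the triangle inequality. □

## C Stability in the Gaussian case

**Lemma C.1.** *There is $c_\ast=c_\ast(\rho,\beta)>0$ such that, for $K\ge2$ and $g\in\mathcal G_K(L')$,*

$$\|g\|\le C\|U_\rho g\|^{c_\ast K^{-8}2^{-K}}.$$

*Proof.* Starred constants depend only on $\rho$ and $\beta$. Write $\delta=\|U_\rho g\|$ and assume $g\ne0$.

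*Step 1: reduction.* Mehler's formula and Cauchy–Schwarz show that each piece is entire, with

$$|g_l(x+iv)|\le C\exp\Big\{\frac{\sigma^2x^2}{2(1+\sigma^2)}+\frac{\sigma^2v^2}{2(1-\sigma^2)}\Big\}. \tag{C.1}$$

Put $f(x)=c_0g(x)e^{-x^2}$. For a small constant $c_0$, the pieces of $f$ satisfy

$$|f_l(x+iv)|\le\exp(-3x^2/4+B_\ast v^2). \tag{C.2}$$

By (C.1), $g$ is bounded in $L^q(\mu)$ for some $q=q(\sigma)>2$. Also $|f|e^{x^2/2}\le|f|^{1/4}e^{-x^2/16}$. Two applications of Hölder's inequality give

$$\|g\|\le C\|g\|_{L^1(\mu)}^{\gamma_\ast}\le C\|f\|_2^{\gamma_\ast/4}.$$

Let $A=\max\{A_0,\log(1/\|f\|_2)\}$, where $A_0$ is a sufficiently large constant. Put $\Lambda=2^KA$, $R=4\sqrt\Lambda$ and $A_r=2^rA$. It suffices to prove that

$$\delta\ge c\exp(-C_\ast K^8\Lambda). \tag{C.3}$$

We shall apply Lemma A.1 to $f(R\,\cdot)$ on $[-1,1]$, with $\tau=A^{-2}$, $M=2$, $\Gamma=1$ and $\nu=1/K$. We keep the original variable in the formulas, and intersect the $I_l$ with $[-R,R]$.

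*Step 2: factors.* Let $1\le r\le K$, and suppose that $\max_{I_l}|f_l|\ge e^{-4A_r}$. We construct a $\lambda_r$-factor for $l$ with $\lambda_r=e^{-A_r/K}$.

By (C.2), the maximum is attained at a point $x_0$ with $x_0^2\le6A_r$. Jensen's formula, centred at $x_0$, shows that $f_l$ has at most $C_\ast(s^2+A_r)$ zeros in $|z|\le s$. Let $a$ run over the zeros in $I_l$, with multiplicity. Their number $N$ is at most $C_\ast\Lambda$. Summing over dyadic ranges of $a^2+A_r$ gives

$$\sum_a(a^2+A_r)^{-1}\le C_\ast K. \tag{C.4}$$

For real $x$, define $y(x)^2=(x^2+A_r)/\{4(B_\ast+1)K\}$. By (C.2), $|f_l|\le e^{A_r/(2K)}$ on the disc with centre $x$ and radius $y(x)$. The function $y$ is 1-Lipschitz, so $y(a)\le2\max\{y(x),|x-a|\}$. Schwarz's lemma on this disc yields

$$|f_l(x)|\le e^{A_r/(2K)}\prod_a\min\Big\{1,\frac{|x-a|}{y(x)}\Big\}\le e^{A_r/(2K)}\prod_a\min\Big\{1,\frac{2|x-a|}{y(a)}\Big\}.$$

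Now put

$$B_l(z)=\prod_a\operatorname{erf}\{2b(z-a)/y(a)\},\qquad b=b_\ast\sqrt K .$$

Concavity gives $\operatorname{erf}(bt)\ge\operatorname{erf}(b)\min(1,t)$ for $t\ge0$. For $b_\ast$ large,

$$\operatorname{erf}(b)^N\ge\exp(-2Ne^{-b^2})\ge e^{-A/(2K)}.$$

Thus $\lambda_r|f_l|\le|B_l|\le1$ on $\mathbb R$. Property (F1) is clear. Property (F3) holds because the modulus of each factor increases with $|x-a|$.

By (C.4), $\Sigma:=\sum_a\{2b/y(a)\}^2\le C_\ast K^3$. Since $|\operatorname{erf}(x+iv)|\le e^{2|v|+v^2}$,

$$|B_l(x+iv)|\le\exp\big(2|v|\sqrt{N\Sigma}+\Sigma v^2\big). \tag{C.5}$$

For large $A_0$, the bounds (C.2) and (C.5) are at most $2$ when $|v|\le R\tau$. So $f_l$ and $B_l$ are regular after rescaling.

*Step 3: iteration.* Use a $\lambda_r$-factor for the $r$th piece added, and let $e^{-X_r}$ be the resulting value. The $L^2$ norm of $f(R\,\cdot)$ on $[-1,1]$ is at least $e^{-A}/(2\sqrt R)$. All terms of order $\log A$ can be absorbed by increasing $A_0$. Lemma A.1 then gives

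$$X_1\le4A,\qquad X_r\le(2+1/K)X_{r-1}+2A_r/K .$$

Hence $X_r\le4\sqrt e\,A_r\le7A_r$ for $r\le K$. In particular, the piece added at step $r$ has maximum at least $e^{-4A_r}$. Step 2 is therefore applicable throughout the induction.

The procedure ends with an entire function $\Theta$ such that $\int_{-R}^Rf\Theta\ge e^{-7\Lambda}/2$. For real $|x|\ge R$ we have $|\Theta(x)|\le(|x|/R)^K$, so by (C.2) the tails contribute at most $Ce^{-8\Lambda}$. Therefore $q(z)=\Theta(z)e^{-z^2/2}$ satisfies

$$\langle g,q\rangle\ge ce^{-7\Lambda}. \tag{C.6}$$

*Step 4: comparison with $\delta$.* By (C.5), $|q(x+iv)|\le C\exp(C_\ast K^4\Lambda-x^2/4)$ for $|v|\le\sqrt\Lambda$. Shifting the contour bounds the Fourier transform of $q$ at frequency $s$ by $C\exp(C_\ast K^4\Lambda-\sqrt\Lambda|s|)$.

The generating function of the Hermite polynomials gives $\|U_\rho^{-1}e^{is\cdot}\|\le e^{s^2/(2\rho^2)}$. So the Fourier transform of $g\,d\mu$ is at most $\min\{C,\delta e^{s^2/(2\rho^2)}\}$ in modulus. Split Parseval's integral at $|s|=(C_\ast K^4+8)\sqrt\Lambda$. This gives

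$$\langle g,q\rangle\le C\delta\exp(C'_\ast K^8\Lambda)+Ce^{-8\Lambda}.$$

Together with (C.6), this proves (C.3) for large $A_0$. □

## D Least favourable functions

Let $z_0=-1$ in the bounded case and $z_0=0$ in the Gaussian case.

**Lemma D.1.** *Fix $J\ge1$, $r\ge0$ and $\eta>0$. For all small $\delta>0$ there is a function*

$$g=-G+\sum_{j=1}^J\pi_j1_{[z_0,z_0+h_j]}$$

*such that*

$$\|U_\rho g\|\le C\delta,\qquad\|g\|\ge c\,\delta^{2^{-J}\beta/(\beta+1)+\eta}.$$

*Here $G$ and the $\pi_j$ are polynomials with $\|U_\sigma^{-1}G\|\le C$ and $\|U_\sigma^{-1}\pi_j\|\le C$. Each $\pi_j$ vanishes to order $r+1$ at $z_0$ and at $z_0+h_j$.*

*Proof.* Use the coordinate $x=z-z_0$. Let $p(u)=\{u(1-u)\}^{r+1}$, of degree $e=2r+2$.

We first construct, for small $h$, a sum $f=\sum_{j\le J}\pi_j1_{[0,h_j]}$. The $\pi_j$ will vanish as required, and will have degrees and coefficients bounded independently of $h$. The function $f$ will be supported in $[0,h^\gamma]$ and satisfy

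$$\|f\|_2\ge ch^{\alpha_0/2},\qquad\Big|\int fq\,dx\Big|\le Ch^\alpha\|q\|_{C^d[0,1]}\quad\text{for all }q\in C^d[0,1]. \tag{D.1}$$

The numbers $\gamma>0$, $d$, $\alpha_0$ and $\alpha>\alpha_0/2$ do not depend on $h$. We show by induction on $J$ that $\alpha/\alpha_0$ can be made arbitrarily close to $2^{J-1}$.

*One interval.* Let $P$ be the orthogonal polynomial of degree $d$ for the weight $p$ on $[0,1]$. Put

$$f(x)=h^{d+e}P(x/h)p(x/h)1_{[0,h]}(x).$$

Its coefficients are bounded. By Taylor's formula, (D.1) holds with $\alpha_0=2d+2e+1$ and $\alpha=2d+e+1$. The ratio $\alpha/\alpha_0$ tends to one as $d\to\infty$.

*Adding an interval.* Suppose that $f$ satisfies (D.1). Take an integer $d'\ge d$, and put

$$\gamma'=\alpha/(d'+d+e),\qquad\ell=h^{\gamma'}.$$

For large $d'$ we have $\gamma'<\gamma$, so $f$ is supported in $[0,\ell/2]$ when $h$ is small. In (D.1) we may then multiply $q$ by a fixed smooth cutoff in $x/\ell$, equal to one on $[0,\ell/2]$ and to zero beyond $\ell$. This shows that

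$$\Big|\int f(x)(x/\ell)^i\,dx\Big|\le Ch^\alpha\ell^{-d},\qquad i<d'.$$

The Gram matrix of $1,u,\dots,u^{d'-1}$ for the weight $p$ is invertible. Hence there is a polynomial $P$ of degree less than $d'$, with coefficients $O(h^\alpha\ell^{-d-1})$, such that

$$f_{\rm new}=f+\pi1_{[0,\ell]},\qquad\pi(x)=P(x/\ell)p(x/\ell),$$

annihilates all polynomials of degree less than $d'$. The coefficients of $\pi$ are $O(h^\alpha\ell^{-d-d'-e})=O(1)$. On $[0,\ell]$ we have $|\pi|\le Ch^{\alpha-\gamma'(d+1)}$, which is $o(h^{\alpha_0/2})$ for large $d'$. So the first bound in (D.1) persists.

For the second bound, replace $q$ by its Taylor remainder of order $d'$ at zero. On $[0,\ell]$, the $i$th derivative of this remainder is at most $\ell^{d'-i}\|q\|_{C^{d'}}$. Use (D.1) with the cutoff for $f$, and the uniform bound for $\pi$. We obtain

$$\Big|\int f_{\rm new}\,q\,dx\Big|\le Ch^\alpha\ell^{d'-d}\|q\|_{C^{d'}}.$$

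The new exponent is $\alpha\{1+(d'-d)/(d'+d+e)\}$, which tends to $2\alpha$ as $d'\to\infty$. This completes the induction.

*Removing the low frequencies.* The $C^d$ norm of $e_k$ on $[z_0,z_0+1]$ grows at most polynomially in $k$. For Legendre polynomials this follows from Markov's inequality. For Hermite polynomials it follows from $e_k'=\sqrt k\,e_{k-1}$ and Cramér's bound. So (D.1) gives

$$|\langle f,e_k\rangle|\le Ch^\alpha(1+k)^C .$$

Take $\alpha'<\alpha$ close to $\alpha$, and put

$$N=\Big\lfloor\frac{\alpha'\log(1/h)}{\beta\log(1/\rho)}\Big\rfloor,\qquad G=\sum_{k<N}\langle f,e_k\rangle e_k,\qquad g=f-G .$$

Then $\|U_\sigma^{-1}G\|\le Ch^{\alpha-\alpha'}N^C\le C$. Also $\|G\|\le Ch^\alpha N^C=o(h^{\alpha_0/2})$, so $\|g\|\ge ch^{\alpha_0/2}$. Finally,

$$\|U_\rho g\|\le Ch^\alpha N^C\rho^N\le Ch^{\alpha'(1+1/\beta)} .$$

Define $h$ by $\delta=h^{\alpha'(1+1/\beta)}$. The ratio $\alpha_0/(2\alpha')$ can be made arbitrarily close to $2^{-J}$, which proves the lemma. □
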